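# LIMIT LAWS OF METROPOLIS ANNEALING WITH A FIXED POSITIVE PROPOSAL AND SEVERAL GLOBAL MINIMA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how Metropolis annealing on a compact set in $E^d$ distributes itself among several global minima. The proposal density is fixed, continuous, symmetric and positive. The cooling is monotone, and the chain does not start at a minimum. The sublevel sets of the objective are assumed to have regularly varying volume and a limiting distribution $\mu$, which gives the weights in the extended Pincus formula. Let $Z_n$ be the Gibbs normalizing constant at step $n$, with the minimum value set to zero.

If $nZ_n\to0$, as under geometric cooling, the law of the chain converges to a limit given by a linear differential equation. This limit differs from $\mu$ unless the proposal satisfies an exact balance condition. For finitely many minima and Gaussian proposals, its weights tend to the normalized *squares* of the Pincus weights as the proposal narrows. We also find the necessary and sufficient condition on the schedule for convergence to $\mu$ under all such proposals, and the one for consistency of the sample average along a single run.

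## Keywords

Pincus Theorems, Global Optimization, Simulated Annealing, Cooling Schedules, Inhomogeneous Markov Chains

## Introduction

In 1968 Pincus [1] obtained the unique minimum point of a continuous function $F$ as the limit of the means of the Gibbs distributions $\pi_\lambda\propto\exp(-\lambda F)$. In 1970 [2] he proposed computing these means by averaging along a Metropolis chain. Charnes and Wolfe [3] showed that with finitely many global minima $z^\alpha$ the limit points are convex combinations $\sum\mu_\alpha z^\alpha$, whose weights reflect the shape of $F$ near each minimum. Hwang [4] had identified the limit $\mu$ of $\pi_\lambda$ for nondegenerate minima and for manifolds of minima. Charnes and Wolfe went on to ask what an annealing process converges to, and warned against confusing single runs with ensembles. Their theorems concern the equilibrium distributions, however, and a chain being cooled need not stay near equilibrium.

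Later work on the chain itself is mainly of two kinds.

- Under logarithmic cooling, the regime of Hajek's finite-state theorem [5], the law of the process follows the Gibbs distributions. See Chiang, Hwang and Sheu [6] for diffusions, and Haario and Saksman [7] and Andrieu, Breyer and Doucet [8] for Metropolis chains.
- When the proposal density is bounded below, Bélisle [9] proved that the chain approaches the set of minima in probability however fast it is cooled. This does not say how the probability is divided among the minima.

Recently Wang and Zhu [10] studied the selection of minima by slowly cooled Langevin dynamics. Ali, Khan and Ahmad [11] studied the bias caused by a finite cooling rate in a solvable Gibbs sampling model. We know of no earlier determination of the limit law in Bélisle's setting under fast cooling, or of the exact range of schedules that preserve the Pincus weights.

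We obtain both, under hypotheses (H1)–(H3) below. These require a regular sublevel volume, a fixed positive symmetric proposal $q$, monotone cooling and a nonoptimal start. Let $\lambda_n$ be the inverse temperature, let $Z_n$ be the normalizing constant of $\pi_{\lambda_n}$, and suppose that $\mu$ is not a point mass.

1. If $nZ_n\to\gamma<\infty$, the law of the chain has a limit $\mu^{(\gamma)}$. We compute $\mu^{(0)}$. It equals $\mu$ exactly when $r(x)=\int q(x,y)\mu(dy)$ is constant on the support of $\mu$ (Theorem 2).
2. For finite $\lambda_n$, the law tends to $\mu$ for every admissible proposal if and only if $\lambda_{n+\lceil1/Z_n\rceil}/\lambda_n\to1$. For each single proposal, the same condition is necessary and sufficient for following the Gibbs distributions in total variation (Theorem 3).
3. The sample average converges in probability to a constant if and only if $nZ_n\to\infty$ (Theorem 4).

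All three rest on a scaling limit that applies, along subsequences, to every monotone schedule (Theorem 1). The bias has a simple cause. Near a minimum where $r$ is large the chain descends faster, and it then stays longer than equilibrium would predict.

Several ingredients are borrowed. For a constant proposal at zero temperature, our limit process is the aging model of Barrat and Mézard [12]. The minorization and the monotone coupling come from the theory of independence samplers [13], [14]. The sufficiency halves of Theorems 3 and 4 are standard contraction arguments. Laws of large numbers and random occupation limits for finite inhomogeneous chains appear in [15], [16].

## The Annealing Chain and Its Scaling Limit

Let $S\subset E^d$ be compact with positive volume, and let $m$ be the uniform probability on $S$. Let $F$ be continuous on $S$ with minimum value $0$, and put $v(e)=m\{F\le e\}$. We assume the following throughout.

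**(H1)** $v(e)>0$ for $e>0$. There are $\theta\in(0,\infty)$ and a probability $\mu$ such that, as $e\downarrow0$,
$$v(ce)/v(e)\to c^\theta\quad(c>0),\qquad m(\,\cdot\mid F\le e)\to\mu\ \text{ weakly}.$$

**(H2)** The proposal density $q$ is *admissible*: it is continuous, symmetric and positive on $S\times S$, and $\int q(x,y)m(dy)\le1$. Its extreme values are denoted $q_-$ and $q_+$.

**(H3)** $0\le\lambda_1\le\lambda_2\le\dots\le\infty$, $\lambda_n\to\infty$, and $F(X_0)>0$ almost surely.

Given $X_{n-1}=x$, the chain moves to $dy$ with probability
$$q(x,y)\exp\{-\lambda_n(F(y)-F(x))_+\}\,m(dy),$$
and otherwise stays at $x$. We use the convention $\infty\cdot0=0$. A Gaussian step, rejected when it leaves $S$, satisfies (H2).

Hypothesis (H1) holds if $F$ is $C^2$ and its global minima $z^\alpha$ are interior and nondegenerate. Then $\theta=d/2$ and $\mu_\alpha\propto(\det\nabla^2F(z^\alpha))^{-1/2}$.

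It also holds if $S$ is the closure of its interior, $F$ has subanalytic graph, and the minimum set has volume zero. Indeed, by [17] the integral of a polynomial over $\{F\le e\}$ is a polynomial in globally subanalytic functions of $e$ and their logarithms. Near $0$ it therefore vanishes or is asymptotic to $ce^a\log^k(1/e)$ with $k\ge0$. This gives the regular variation and the convergence of all moments.

Put $Z(\lambda)=\int e^{-\lambda F}dm$, $Z(\infty)=0$ and $Z_n=Z(\lambda_n)$. For $n\le0$ put $Z_n=1$ and $X_n=X_0$. Karamata's theorem and Potter's bounds [18] give
$$Z(\lambda)\sim\Gamma(1+\theta)\,v(1/\lambda),\qquad C^{-1}c^{\theta/2}\le\frac{v(ce)}{v(e)}\le Cc^{2\theta}\quad(c\ge1).\tag{1}$$
The lower bound holds as long as $ce\le\max F$. Since $\pi_\lambda$ is a mixture of the laws $m(\cdot\mid F\le e)$ that concentrates on small $e$, we have $\pi_\lambda\to\mu$.

Write
$$M=\operatorname{supp}\mu,\qquad Kg(x)=\int q(x,y)g(y)\mu(dy),\qquad r=K1.$$
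We shall twice use this fact:
$$\text{if }g\in L^1(\mu)\text{ and }Kg=rg\ \ \mu\text{-a.e., then }g\text{ is }\mu\text{-a.e. constant}.\tag{2}$$
To prove it, note that $Kg/r$ is a continuous version of $g$, and look at its maximum on $M$.

Let $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$ and $D_n=\|\mathrm{law}(X_n)-\pi_{\lambda_n}\|$. For finite $\lambda_n$, the $n$th kernel preserves $\pi_{\lambda_n}$ and dominates $q_-Z_n\pi_{\lambda_n}$ from every state. Also $\pi_{\lambda_{n-1}}\ge(Z_n/Z_{n-1})\pi_{\lambda_n}$. Hence
$$D_n\le(1-q_-Z_n)D_{n-1}+\log(Z_{n-1}/Z_n).\tag{3}$$

**Lemma 1:** There are constants $c\in(0,1]$, $C_1\ge1$ and $C_2$ with the following property. If $0<\varepsilon\le\max F$ and $\lambda_n\ge1/\varepsilon$ for all $n>k$, then
$$E[F(X_n)-F(X_{n-1})\mid X_{n-1}]\le-c\,v(\varepsilon)\,(F(X_{n-1})-C_1\varepsilon)\qquad(n>k),\tag{4}$$
$$EF(X_n)\le2C_1\varepsilon\qquad(n\ge k+C_2/v(\varepsilon)).\tag{4.1}$$

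**Proof:** Let the current value of $F$ be $e$. Proposals in $\{F\le e/2\}$ contribute an expected decrease of at least $q_-(e/2)v(e/2)\ge2c\,e\,v(e)$. By (1), uphill moves contribute an expected increase of at most
$$q_+\sum_{i\ge0}(i+1)\varepsilon\exp(-i)\,v(e+(i+1)\varepsilon)\le C\varepsilon\,v(e+\varepsilon).$$
If $e/\varepsilon$ exceeds a large constant, the net change is at most $-c\,e\,v(e)\le-c\,e\,v(\varepsilon)$. Otherwise it is at most $C'\varepsilon v(\varepsilon)$. This proves (4).

Now apply (4) at the scales $\varepsilon_i=2^i\varepsilon\le\max F$, from the largest downward. Once $EF\le4C_1\varepsilon_i$, we have $EF\le2C_1\varepsilon_i$ at all times at least $\lceil2/(c\,v(\varepsilon_i))\rceil$ steps later. The first of these bounds holds initially at the largest scale. By (1), the waiting times sum to at most $C_2/v(\varepsilon)$. Q.E.D.

We next define the limit process. Its state $(x,u)\in S\times[0,\infty)$ consists of a position and a *level*. The level is the rescaled volume of the set of better points.

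For $0\le\zeta<\infty$ put $b=(\Gamma(1+\theta)/\zeta)^{1/\theta}$ and
$$a_\zeta(u,u')=\exp\{-b\,(u'^{1/\theta}-u^{1/\theta})_+\},\qquad A_\zeta(u)=\int_0^\infty a_\zeta(u,u')\,du',$$
$$L_\zeta\varphi(u)=\int_0^\infty a_\zeta(u,u')(\varphi(u')-\varphi(u))\,du'.$$
Thus $a_0(u,u')=1\{u'\le u\}$, and $a_\zeta(u,u')$ is nondecreasing in both $u$ and $\zeta$. The function $A_\zeta(u)$ is jointly continuous and strictly increasing in $u$. It satisfies $A_\zeta(0)=\zeta$ and $A_\zeta(u)\le C(u+\zeta)$. The probability $g_\zeta(du)=\zeta^{-1}a_\zeta(0,u)du$, with $g_0=\delta_0$, is reversible for $L_\zeta$.

A *profile* is a nonincreasing function $\zeta:\mathbb R\to[0,\infty]$ that is neither identically $0$ nor identically $\infty$. Put $t_0=\inf\{t:\zeta(t)<\infty\}$. For $t>t_0$, let $(Y_t,U_t)$ jump from $(x,u)$ to $(dy,du')$ at rate
$$q(x,y)\,a_{\zeta(t)}(u,u')\,\mu(dy)\,du',\tag{5}$$
and let $P_{s,t}$ be its transition kernels. The process can be built from Poisson *candidates* $(t,y,u',w)$ of intensity $dt\,\mu(dy)\,du'\,dw$, where $0\le w\le q_+$. A candidate is accepted when $w\le q(x,y)a_{\zeta(t)}(u,u')$.

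Given $Q\ge q_+$, call a law $\rho$ *$Q$-hot at time $t$* if either $t_0=-\infty$ or
$$\rho\{u\le\delta\}\le Q\delta(t-t_0)\qquad\text{for all }\delta>0.\tag{6}$$
The process enters $\{u\le\delta\}$ at rate at most $q_+\delta$, so this property persists in time. A *hot entrance law* is a family of probabilities $(\rho_t)_{t>t_0}$ that satisfies $\rho_sP_{s,t}=\rho_t$ and is $Q$-hot at all times for some $Q$.

**Lemma 2:**

(i) The process does not explode. From any state at time $s>t_0$,
$$EU_t^2\le C\,(\zeta(s)+(t-s)^{-1})^2.$$
Here $C$ depends only on $\theta$ and on positive upper and lower bounds for $r$.

(ii) Fix $t$ and $Q$. As $s\downarrow t_0$, $\|\rho P_{s,t}-\rho'P_{s,t}\|\to0$ uniformly over laws $\rho,\rho'$ that are $Q$-hot at time $s$. In particular there is at most one hot entrance law.

**Proof:** (i) The downhill part of $L_\zeta u^2$ is $-2u^3/3$. For $\zeta=1$, the uphill part is locally bounded, and the substitution $u'=uy$ shows that it is $o(u^3)$ at infinity. By scaling,
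$$L_\zeta u^2\le-u^3/2+C\zeta^3.$$
Higher powers of $u$ satisfy similar bounds. These exclude explosion and justify differentiating moments. By Jensen's inequality, $f(t)=EU_t^2$ satisfies $f'\le-cf^{3/2}+C\zeta(s)^3$, and this gives (i).

(ii) Run two copies with the same candidates. Once both accept the same candidate, they agree forever. This happens at rate at least $q_-\zeta(t)$, which settles the case $t_0=-\infty$.

If $t_0$ is finite, take $t_0=0$. The copies also merge at rate at least $q_-\min(U_t,U'_t)$. By (6), this minimum exceeds $\delta/t$ outside an event of probability at most $2Q\delta$. The probability $D(t)$ that they have not merged therefore satisfies
$$D'\le-(q_-\delta/t)(D-2Q\delta).$$
So $D(t)\le2Q\delta+(s/t)^{q_-\delta}$. Let $s\downarrow0$ and then $\delta\downarrow0$. Q.E.D.

By (i), the mean jump rate under an entrance law is locally bounded. Dynkin's formula therefore applies to bounded measurable functions.

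**Theorem 1:** Let

(1) $n_j$ be integers, $\tau_j\to\infty$, and $\varepsilon_j>0$ satisfy $\tau_jv(\varepsilon_j)\to1$;

(2) $\tau_jZ_{n_j+\lfloor t\tau_j\rfloor}\to\zeta(t)$ at every continuity point of a profile $\zeta$.

Then $\zeta$ has a unique hot entrance law, and it is $q_+$-hot. On $(t_0,\infty)$, the finite-dimensional distributions of
$$\xi_j(t)=\big(X_k,\ (F(X_k)/\varepsilon_j)^\theta\big),\qquad k=n_j+\lfloor t\tau_j\rfloor,$$
converge to those of $(Y_t,U_t)$ under this law. Moreover $U_t>0$ almost surely, and the law of $Y_t$ has the same null sets as $\mu$.

Numbers $\varepsilon_j$ as in hypothesis (1) always exist, by regular variation.

**Proof:** Put $u_j(x)=(F(x)/\varepsilon_j)^\theta$. By (H1), the image of $\tau_jm$ under $x\mapsto(x,u_j(x))$ converges to $\mu(dx)\,du$ on each set $S\times[0,R]$. By (1), at continuity points $t>t_0$ the product $\lambda_k\varepsilon_j$ tends to the value of $b$ belonging to $\zeta(t)$.

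*Step 1: tightness.* Fix $t_0<s'<s<T$. Apply Lemma 1 from rescaled time $s'$, with $\varepsilon$ a sufficiently large fixed multiple of $\varepsilon_j$. By (4.1), $\xi_j(s)$ is tight. By (4) and the supermartingale maximal inequality, the probability that the level exceeds $R$ during $[s,T]$ is $O(R^{-1/\theta})$, uniformly for large $j$.

*Step 2: every limit law of $\xi_j(s)$ is $q_+$-hot.* Suppose that $t_0$ is finite, and put $B=\{u_j\le\delta\}$. At step $k$ the chain enters $B$ with probability at most $q_+m(B)$. It leaves $B$ with probability at least $q_-(Z_k-m(B))$.

Take $s''<t_0$ and $k''=n_j+\lfloor s''\tau_j\rfloor$. Then $Z_{k''}/m(B)\to\infty$. Since $Z_k$ is nonincreasing, for large $j$
$$P(X_{k''}\in B)\le P(X_0\in B)+\frac{2q_+m(B)}{q_-Z_{k''}}.$$
The right side tends to $0$ by (H3). Adding the probabilities of later entries bounds the probability of $B$ at time $s$ by $q_+\delta(s-s'')+o(1)$. Letting $s''\uparrow t_0$ gives (6).

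*Step 3: evolution.* Suppose that $\xi_j(s)$ converges in law to $\rho$. Put $B=\{u_j\le R\}$ and suppress all moves to points outside $B$. The modified chain can be generated as follows. At each step, independently and with probability $q_+m(B)$, draw a point from $m(\cdot\mid B)$ and a uniform $w\in[0,q_+]$. Accept the point if $w$ is at most $q$ times the Metropolis factor.

On $[s,T]$ these candidates are independent of $\xi_j(s)$. They converge in law to the finitely many Poisson candidates of level at most $R$. Realize both convergences almost surely. With probability one:

- no Poisson time is an observation time or a discontinuity of $\zeta$;
- no two of the levels involved coincide;
- no acceptance test is an equality.

Hence all acceptance decisions agree with the limiting ones for large $j$. Step 1 and Lemma 2(i) allow us to let $R\to\infty$. Thus $\xi_j$ converges after time $s$ to the process (5) started from $\rho$.

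*Step 4: conclusion.* Every subsequence has a further subsequence along which $\xi_j(s_i)$ converges for each term of a sequence $s_i\downarrow t_0$. By Steps 2 and 3, the limits determine a $q_+$-hot entrance law. It is unique by Lemma 2, so the whole sequence converges.

Almost surely a jump occurs before time $t$. For finite $t_0$ this holds because $U_s\to\infty$ in probability as $s\downarrow t_0$. For $t_0=-\infty$ it holds because the jump rate is at least $q_-\zeta$. So $U_t>0$, and the law of $Y_t$ is absolutely continuous with respect to $\mu$. Conversely, with positive probability exactly one jump occurs in $(s,t]$ and lands in any prescribed set of positive $\mu$-measure. Q.E.D.

## A Pincus Theorem for Fast Cooling

**Theorem 2:** Let $nZ_n\to\gamma\in[0,\infty)$. Then:

(i) The law of $X_n$ converges weakly to a probability $\mu^{(\gamma)}$ that depends only on $\gamma$, $\theta$, $\mu$ and $q$. It is continuous in $\gamma$, and $\|\mu^{(\gamma)}-\mu\|\le1/(q_-\gamma)$ for $\gamma>0$.

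(ii) There is a unique function $V(p,x)$ on $(0,\infty)\times M$ with
$$(p+r(x))\,\frac{\partial V}{\partial p}(p,x)=\frac1p\int q(x,y)V(p,y)\,\mu(dy),\qquad \sup_{p,x}\frac{|V(p,x)-p|}{p^2}<\infty,\tag{7}$$
and
$$\mu^{(0)}(dx)=V(\infty,x)\,\mu(dx)\Big/\int V(\infty,y)\,\mu(dy).\tag{7.1}$$

(iii) $\mu^{(0)}=\mu$ if and only if $r$ is constant on $M$. Otherwise the density in (7.1) is strictly larger at every maximizer of $r$ on $M$ than at every minimizer of $r$ on $M$.

**Proof:** (i) Apply Theorem 1 with $n_j=0$ and $\tau_j=j$. The profile is $\gamma/t$ for $t>0$ and $\infty$ for $t<0$. The limit $\mu^{(\gamma)}$ is the law of $Y_1$.

For continuity, let $|\varphi|\le1$. Apply Dynkin's formula for the process with parameter $\gamma'$ to the function $P^{\gamma}_{t,1}\varphi$. Since $a_\zeta$ is monotone in $\zeta$,
$$|\rho_1^{\gamma'}\varphi-\rho_s^{\gamma'}P^\gamma_{s,1}\varphi|\le2q_+\int_s^1\rho_t^{\gamma'}\big(|A_{\gamma'/t}-A_{\gamma/t}|\big)\,dt.$$
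By Lemma 2(i), the right side tends to $0$ as $\gamma'\to\gamma$. By Lemma 2(ii), $\rho_s^{\gamma'}P^\gamma_{s,1}$ is close to $\rho_1^\gamma$ for small $s$, uniformly in $\gamma'$.

For the inequality, choose a schedule with $Z_n=\gamma/n$ for large $n$. Then (3) gives $\limsup D_n\le1/(q_-\gamma)$.

(ii) Equation (7) says that $V=TV$, where
$$TV(p,x)=\int_0^p\frac{KV(s,\cdot)(x)}{s\,(s+r(x))}\,ds.$$
The operator $T$ preserves order. Also $Tp=r\log(1+p/r)=p+O(p^2)$ and $T(p^2)\le p^2/2$. So $T$ is a contraction of ratio $1/2$ for the distance $\sup|V-\tilde V|/p^2$, on the functions at finite distance from $p$. This proves existence and uniqueness.

Let $r_\pm$ be the extreme values of $r$ on $M$, and put $V_\pm(p)=pr_\pm/(p+r_\pm)$. Then
$$TV_\pm(p,x)=\int_0^p\frac{r(x)}{s+r(x)}\cdot\frac{r_\pm}{s+r_\pm}\,ds.\tag{8}$$
Thus $TV_-\ge V_-$ and $TV_+\le V_+$. Iterating gives $V_-\le V\le V_+\le r_+$. Consequently
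$$0\le V(\infty,x)-V(p,x)\le r_+^2/p,\tag{8.1}$$
and $V(\infty,\cdot)$ is continuous and positive.

Now take $\gamma=0$. For $c>0$, the process $(Y_{ct},cU_{ct})$ has the rates (5) and satisfies (6). By uniqueness, $(Y_t,U_t)$ has the law of $(Y,U/t)$, where $(Y,U)=(Y_1,U_1)$. Differentiate $E[g(Y_t)e^{-pU_t}]$ at $t=1$, once by this scaling and once by Dynkin's formula. The result is
$$E\big[(p+r(Y))\,g(Y)\,Ue^{-pU}\big]=p^{-1}E\big[Kg(Y)\,(1-e^{-pU})\big].\tag{9}$$

Let $W(p,\cdot)$ be the $\mu$-density of $E[1-e^{-pU};\,Y\in dx]$. By (9) and the symmetry of $q$, we have $W=TW$.

Letting $p\downarrow0$ in (9) shows that the density $\kappa$ of $E[U;\,Y\in dx]$ satisfies $K\kappa=r\kappa$. By (2), $\kappa$ is a positive constant. Moreover
$$\|W(p,\cdot)-\kappa p\|_{L^1(\mu)}\le p^2EU^2/2.$$
One application of $T$ turns this into a uniform bound $O(p^2)$. Hence $W=\kappa V$. Since $U>0$, the function $W(\infty,\cdot)$ is the density of the law of $Y$, and (7.1) follows.

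(iii) If $r_-=r_+$, then $V=V_+$ and $\mu^{(0)}=\mu$.

Suppose instead that $r(x_-)=r_-<r_+=r(x_+)$. By (8), $V\ge TV_->V_-$ on $\{r>r_-\}$, and this set has positive $\mu$-measure. Hence $KV>rV_-$ everywhere on $M$. Using this at $x_+$, and $V\le V_+$ at $x_-$, we obtain
$$V(\infty,x_+)>\int_0^\infty\frac{r_+r_-\,ds}{(s+r_+)(s+r_-)}\ge V(\infty,x_-).\tag{10}$$
The continuous density in (7.1) is therefore not constant. Q.E.D.

Multiplying $q$ by $c$ replaces $V(p,x)$ by $cV(p/c,x)$, which leaves (7.1) unchanged. We may therefore normalize $q$ freely when solving (7).

**Corollary (square law):** Let

(1) $M$ be finite, or a compact $C^2$ submanifold of constant dimension without boundary;

(2) $\mu$ have a positive continuous density $f$ with respect to counting measure or surface measure on $M$;

(3) the proposal be a Gaussian step with covariance $\sigma^2I$.

Then, as $\sigma\to0$, the density of $\mu^{(0)}$ converges uniformly to $f^2/\int f^2$. For finitely many minima the weights tend to $\mu_\alpha^2/\sum_\beta\mu_\beta^2$.

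**Proof:** The Gaussian kernel is an approximate identity on $M$. So $q$ can be normalized in such a way that $r\to f$ uniformly on $M$, and then
$$\Delta=\sup_{x\in M}\frac1{r(x)}\int q(x,y)\,|r(y)-r(x)|\,\mu(dy)\to0.$$
Put $V^0=pr/(p+r)$. It satisfies $(p+r)\partial_pV^0=rV^0/p$ and
$$|V^0(p,y)-V^0(p,x)|\le p^2|r(y)-r(x)|/r_-^2.$$
Hence $|TV^0-V^0|\le\Delta p^2/(2r_-^2)$. The contraction property gives $|V-V^0|\le\Delta p^2/r_-^2$. By (8.1),
$$|V(\infty,x)-r(x)|\le\Delta p^2/r_-^2+2r_+^2/p.$$
Let $\sigma\to0$ and then $p\to\infty$. Q.E.D.

For nondegenerate minima, the Laplace weights $(\det\nabla^2F)^{-1/2}$ are thus replaced by $(\det\nabla^2F)^{-1}$. The limit $n\to\infty$ is taken first, and no uniformity in $\sigma$ is asserted.

## Some Examples

**A: Schedules.** For $\lambda_n=n^a$ we have $Z_n=n^{-a\theta+o(1)}$. The limit is $\mu^{(0)}$ if $a\theta>1$, and by Theorem 3 below it is $\mu$ if $a\theta<1$. For nondegenerate interior minima the dividing exponent is $a=2/d$. Every geometric schedule $\lambda_n=\lambda_0c^n$ with $c>1$ gives $\mu^{(0)}$, as does the chain that never moves uphill.

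**B: Gaussian proposals.** Take Example C of [3], in which the objective is $4x$ on $[1,2]$ and $13-x$ on $[3,9]$. The minima are at $1$ and $9$. At height $e$ above the minimum, the sublevel intervals have lengths $e/4$ and $e$. Hence $\theta=1$ and $\mu=(1/5,4/5)$. (The weights printed in [3] differ, but its integrals (C.1) and (C.2) give these.)

For every Gaussian proposal,
$$r(9)-r(1)=\tfrac35\,(q(1,1)-q(1,9))>0.$$
So fast cooling gives the point $9$ a weight strictly above $4/5$. As $\sigma\to0$, the weights tend to $(1/17,16/17)$.

**C: An exact solution.** For the same objective, take $q(x,y)\propto(35-3x)(35-3y)$. Normalize so that $r(1)=4$ and $r(9)=1$. Then $Kg(x)=r(x)(g(1)+g(9))/2$, and (7) is solved by
$$V(p,1)=\frac{16}3\left(\sqrt{\frac{p+1}{p+4}}-\frac12\right),\qquad V(p,9)=\frac43\left(2-\sqrt{\frac{p+4}{p+1}}\right).$$
The values at infinity are $8/3$ and $4/3$, so $\mu^{(0)}=(1/3,2/3)$.

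The chains in B and C have the same equilibrium distribution at every positive temperature. Fast cooling moves their limits away from $\mu$ in opposite directions.

## From Cooling Schedules to Pincus Weights

**Theorem 3:** Let all $\lambda_n$ be finite, and consider the condition
$$\lambda_{n+\lceil1/Z_n\rceil}\big/\lambda_n\to1.\tag{11}$$
Then:

(i) For each admissible $q$, $D_n\to0$ if and only if (11) holds.

(ii) If $\mu$ is not a point mass, the law of $X_n$ tends to $\mu$ for every admissible $q$ if and only if (11) holds.

(iii) For a given admissible $q$, the law of $X_n$ tends to $\mu$ under every schedule if and only if $r$ is constant on $M$.

**Proof:** *Sufficiency of (11).* Divide time into blocks by $n_{i+1}=n_i+\lceil1/Z_{n_i}\rceil$. By (11) and (1), $Z_{n_{i+1}}/Z_{n_i}\to1$. Then (3) gives
$$D_{n_{i+1}}\le e^{-q_-/2}D_{n_i}+o(1),$$
and $D_n\le D_{n_i}+o(1)$ within the block. So $D_n\to0$, and the law of $X_n$ tends to $\mu$.

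*The natural time scale.* Put
$$\tau_n=\min\{\tau\in\mathbb N:\ \tau Z_{n-\tau}\ge1\}.$$
Then $\tau_n\le n$ and $\tau_n\to\infty$. By Helly's theorem, every sequence of indices has a subsequence along which $\tau_nZ_{n+\lfloor t\tau_n\rfloor}$ converges to a nonincreasing function $\zeta$. The definition of $\tau_n$ gives $\zeta\ge1$ on $t<-1$ and $\zeta\le1$ on $t>-1$. So $\zeta$ is a profile with $t_0\le-1$, and Theorem 1 applies.

If every such profile is constant, then $\tau_nZ_{n+\lfloor t\tau_n\rfloor}\to1$ for all $t$. By (1) this implies (11). For the necessity statements it therefore suffices to fix one such profile and prove that it is constant. We note that an entrance law independent of $t$ can be hot only if $t_0=-\infty$, by (6).

*Necessity in (i).* At continuity points $t>t_0$, the rescaled Gibbs distribution tends to $\mu\otimes g_{\zeta(t)}$. If $D_n\to0$, this must be the law $\rho_t$ of $(Y_t,U_t)$. It is reversible for the rates (5) at time $t$, so Dynkin's formula shows that $\rho_t$ is independent of $t$. Thus $t_0=-\infty$ and $\zeta$ is constant.

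*Necessity in (ii).* Assume convergence to $\mu$ for every admissible $q$. We shall show that two level processes of different speeds have the same law, and that this forces equilibrium.

*Step 1.* For each admissible $q$, $Y_t$ has law $\mu$ at all times. Apply Dynkin's formula to a countable dense set of continuous functions $g(x)$. For almost every $t$ it gives
$$E[A_{\zeta(t)}(U_t)\,(Kg-rg)(Y_t)]=0.$$
By the symmetry of $q$ and (2),
$$E[A_{\zeta(t)}(U_t)\mid Y_t]\ \text{ is almost surely constant}.\tag{12}$$

*Step 2.* Split $S$ into Borel sets $S_1,S_2$ of positive $\mu$-measure. Put $c_1=\frac12\min_i\mu(S_i)$ and $c_2=c_1/2$. Along a sequence $\eta\downarrow0$, choose continuous partitions of unity $(\chi_1,\chi_2)$ with $\chi_i\to1_{S_i}$ in $L^2(\mu)$. The kernels
$$q^\eta(x,y)=\eta+\sum_{i=1}^2\frac{c_i}{\mu(S_i)}\chi_i(x)\chi_i(y)$$
are admissible and at most $1$ for small $\eta$. Their functions $r$ are uniformly bounded away from $0$, and
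$$\omega_i^\eta=|K1_{S_i}-c_i1_{S_i}|+|r-c_i|1_{S_i}\to0\quad\text{in }L^2(\mu).$$

Let $\nu_t^{\eta,i}$ be the law of $U_t$ given $Y_t\in S_i$, for the kernel $q^\eta$. Let $\nu_t^i$ be the law of $U_t$ for the constant kernel $c_i$. The latter level process is Markov with generator $c_iL_{\zeta(t)}$. Call its transition kernels $P^i_{s,t}$.

For $|\varphi|\le1$, apply Dynkin's formula for the $q^\eta$-process to $1_{S_i}(x)P^i_{t',t}\varphi(u)$ on $s\le t'\le t$. This gives
$$|\nu_t^{\eta,i}\varphi-\nu_s^{\eta,i}P^i_{s,t}\varphi|\le\frac1{\mu(S_i)}\int_s^tE\big[A_{\zeta(t')}(U_{t'})\,\omega_i^\eta(Y_{t'})\big]\,dt'.$$
Since $Y_{t'}$ has law $\mu$, the Cauchy–Schwarz inequality and Lemma 2(i) show that the right side tends to $0$ with $\eta$.

The laws $\nu_s^{\eta,i}$ are $Q$-hot with $Q=1/\mu(S_i)$. Lemma 2(ii) therefore yields $\|\nu_t^{\eta,i}-\nu_t^i\|\to0$. Second moments are uniformly bounded, so (12) passes to the limit:
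$$\nu_t^1(A_{\zeta(t)})=\nu_t^2(A_{\zeta(t)})\qquad\text{for almost every }t>t_0.\tag{13}$$

*Step 3.* We claim that $\nu_t^1$ is stochastically smaller than $\nu_t^2$. Let $U^1,U^2$ be the two level processes. Fix $t$ and put $\tilde U_s=U^1_{(s+t)/2}$ for $s\le t$. This process has speed $c_2$ and profile $\zeta((s+t)/2)\le\zeta(s)$.

From a time $s>t_0$ onward, drive $\tilde U$ and $U^2$ by the same candidates. The order $\tilde U\le U^2$ is preserved once it holds. Indeed, a candidate accepted by $\tilde U$ is then accepted by $U^2$, and a candidate rejected by $\tilde U$ lies above $\tilde U$.

If $t_0$ is finite, then $U^2_s\to\infty$ in probability as $s\downarrow t_0$, while $\tilde U_s$ remains tight. So the order holds initially with probability tending to one. If $t_0=-\infty$, both processes accept a common candidate before time $t$ with probability tending to one as $s\to-\infty$. In either case the claim follows.

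*Step 4.* Since $A_\zeta$ is strictly increasing, (13) and Step 3 give $\nu^1_t=\nu^2_t$ for almost every $t$. By continuity this holds for all $t$. The common law solves the forward equations for both $c_1L_{\zeta(t)}$ and $c_2L_{\zeta(t)}$. As $c_1\ne c_2$, it is a fixed law $\nu$, and $\nu L_{\zeta(t)}=0$ for almost every $t$. In particular $t_0=-\infty$.

The equation $\nu L_\zeta=0$ forces $\nu=g_\zeta$. For $\zeta>0$, since $\nu(A_\zeta)<\infty$, the backward equation shows that $\nu$ is invariant for the homogeneous process. That process has only one invariant law, by Lemma 2(ii). For $\zeta=0$, use the fact that $L_0e^{-u}>0$ for $u>0$. Distinct values of $\zeta$ give distinct laws $g_\zeta$, so $\zeta$ is constant.

*Proof of (iii).* Let $r$ be constant on $M$. For any profile, the successive positions in (5) form a Markov chain with kernel $K/r$. This chain is independent of the levels and jump times, and it preserves $\mu$. So the product of $\mu$ with the hot entrance law of the level process is a hot entrance law. By uniqueness, $Y_0$ has law $\mu$ along every subsequence on the natural time scale. Hence the law of $X_n$ tends to $\mu$.

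The converse is Theorem 2(iii). Q.E.D.

Condition (11) asks that the relative change of temperature be negligible over $1/Z_n$ steps, which is the order of the equilibrium waiting time for one accepted move. A staircase schedule that multiplies $\lambda$ by a fixed factor at each stage violates it, however long the stages are.

In (ii), the proposal for which convergence fails may depend on the schedule. We have not determined whether (11) is necessary for weak convergence to $\mu$ under each single proposal with nonconstant $r$. Theorem 2 shows that every such proposal does fail when $nZ_n$ tends to a sufficiently small limit.

## Sample Averages Versus Ensemble Laws

Pincus' computation uses the average $\bar X_n=n^{-1}\sum_{k\le n}X_k$ along one run. Under cooling, its threshold differs from (11).

**Theorem 4:** Let $\mu$ not be a point mass, and let $q$ be any admissible proposal. Then:

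(i) $\bar X_n$ converges in probability to a constant if and only if $nZ_n\to\infty$. The constant is then the Pincus vector $\int x\,\mu(dx)$.

(ii) If $nZ_n\to\gamma<\infty$, then $\bar X_n$ converges in law to the nonconstant random vector $\int_0^1Y_t\,dt$, whose mean is $\int x\,\mu^{(\gamma)}(dx)$.

**Proof:** Suppose that $nZ_n\to\infty$. Group the indices $k\le n$ into the intervals on which $2^iZ_n\le Z_k<2^{i+1}Z_n$. By (3), the sum of $D_k$ over the $i$th interval is at most $(1+\log2)/(q_-2^iZ_n)$. Hence
$$\frac1n\sum_{k\le n}D_k\le\frac4{q_-nZ_n}\to0,$$
and $E\bar X_n\to\int x\,d\mu$. The minorization used for (3) bounds the covariances between coordinates of $X_k$ and $X_l$ by $C(1-q_-Z_n)^{l-k}$ for $k\le l\le n$. So the variance of $\bar X_n$ is $O(1/(nZ_n))$.

Conversely, suppose that $\tau_jZ_{\tau_j}$ is bounded along integers $\tau_j\to\infty$. Pass to a subsequence to which Theorem 1 applies with $n_j=0$. Its profile has $0\le t_0\le1$.

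If $\bar X_n\to c$ in probability, then convergence of the two-time distributions and bounded convergence give
$$E\Big|\int_s^t(Y_{t'}-c)\,dt'\Big|^2=0\qquad(1<s<t).$$
So $Y_t=c$ almost surely for almost every $t>1$. The law of $Y_t$ has the same null sets as $\mu$. Hence $\mu=\delta_c$, a contradiction. This proves (i).

In (ii), Theorem 1 and bounded convergence give convergence of all joint moments of the bounded vector $\bar X_n$. This proves convergence in law. The scaling argument in the proof of Theorem 2 applies to every $\gamma$, and shows that $(Y_{at})_{t>0}$ has the law of $(Y_t)_{t>0}$ for each $a>0$. This identifies the mean. If the limit were a constant $c$, the same scaling would give $\int_0^tY_s\,ds=ct$ for all $t$, and again $\mu=\delta_c$. Q.E.D.

These results confirm the concern of Charnes and Wolfe in a precise form. Under (H1)–(H3) with $\mu$ not a point mass, a geometrically cooled chain does approach the set of global minima. Its sample average remains random, however. Unless $r$ is constant on $M$, the frequencies with which independent runs end near the various minima also differ from the Pincus weights, and are given by (7.1).
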